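# WHOLE-SEQUENCE CONVERGENCE IN ADAPTIVE SMOOTHING, AND ITS COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive smoothing minimizes a locally Lipschitz function $f$ on $\mathbb R^n$ by computing points $x_i$ at which the gradient of an average $f_{\varepsilon_i}$ has norm at most $\gamma_i$. Mayne and Polak proved that the accumulation points are stationary. Assuming that $n\ge2$, that $f$ attains its minimum and that $\varepsilon_i/\gamma_i\to0$, we choose the $x_i$ so that the whole sequence converges to a minimizer. The condition on $\varepsilon_i/\gamma_i$ is necessary. Besides a slowly growing number of ordinary descent runs per stage, the choice costs $\kappa\gamma_i^{1-n}$ function values for large $i$, with $\kappa>0$ arbitrary. No method, even a randomized one, achieves convergence for every such $f$ with $o(\gamma_i^{1-n})$ evaluations.

## 1. INTRODUCTION

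Convergence theorems for the minimization of a locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ usually concern accumulation points. Let $f_\varepsilon$ be the average of $f$ over a cube of half-width $\varepsilon$, and let $\varepsilon_i,\gamma_i\searrow0$. Mayne and Polak [1] showed that if

$$\|\nabla f_{\varepsilon_i}(x_i)\|\le\gamma_i \tag{1.1}$$

for all $i$, then every accumulation point $\hat x$ of $\{x_i\}$ satisfies $0\in\partial f(\hat x)$, where $\partial f$ is Clarke's generalized gradient [2]. Related averaging methods appear in [3, 4].

Later work has added complexity bounds. For Lipschitz $f$, a point having a convex combination of generalized gradients of norm at most $\gamma$, taken within distance $\delta$, can be found from $O(n\delta^{-1}\gamma^{-3})$ function values by a randomized method [5, 6]. For noisy values this is optimal in a range of parameters [7]. Deterministic methods need exponentially many values in $n$ [8, 9]. The accumulation points have also been improved: exploration steps make them directionally stationary [10] or locally minimal [11].

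These results allow the sequence to wander. Convergence of the whole sequence is normally obtained from convexity, isolated solutions or a Łojasiewicz inequality [12, 13]. Without such structure, particular methods are known to fail [12, 14]. We determine when convergence can be had without it, and at what cost. Throughout, $n\ge2$.

(i) If $f$ attains its minimum and $\varepsilon_i/\gamma_i\to0$, a deterministic algorithm produces a sequence that satisfies (1.1) and converges to a minimizer (Theorem 1). Stage $i$ makes $k_i$ ordinary descent runs, where $k_i\to\infty$ as slowly as desired. For large $i$, all other work through stage $i$ takes at most $\kappa\gamma_i^{1-n}$ function values.

(ii) If $\varepsilon_i/\gamma_i\not\to0$, then for some such $f$ no sequence satisfying (1.1) converges (Proposition 2).

(iii) Suppose a method may use $N_i$ evaluations of $f$ and $\partial f$ through stage $i$, where $\liminf N_i\gamma_i^{n-1}=0$. Then it cannot guarantee both convergence and (1.1), nor convergence and the weaker test of [5, 6] (Theorem 4).

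The cost in (i) is exponential in $n$. It is of the order of one evaluation of $\nabla f_{\varepsilon_i}$ to guaranteed accuracy $\gamma_i$ by grid quadrature, on which the deterministic implementation in [1] relies. By (iii), randomization cannot remove it. Global minimality of the limit comes from a slow exhaustive search and is not the difficult part; the difficulty is to make the points passing (1.1) settle down. We give no rate for $\|x_i-\hat x\|$.

The idea is most easily seen when $n=2$. Take two concentric squares such that the least value of $f$ on the inner boundary does not exceed that on the outer one. A path that starts at an $o(\gamma)$-minimizer on the inner boundary and descends with slope of order $\gamma$ cannot reach the outer boundary. Finding the starting point is a one-dimensional problem. Such pairs of squares exist arbitrarily near every minimizer, and the algorithm gradually identifies a nested sequence of them.

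Trapping a descent path by sampling hypersurfaces is an idea from [15, 16]. Refining a grid where values are low is standard in Lipschitz global optimization [17]. Our selection rule is a form of identification in the limit [18]. The lower bound draws on the hidden paths and channels of [15, 19, 20], which were used there to bound the cost of finding a single point.

Section 2 concerns the approximating function. Sections 3 and 4 treat unconstrained and constrained problems. Section 5 removes the need for exact integrals, and Section 6 proves the lower bound.

## 2. THE APPROXIMATING FUNCTION

Let $N_r(c)=\{x:\|x-c\|_\infty\le r\}$, and let $S_r(c)$ be its boundary. The norm $\|\cdot\|$ is Euclidean, and $a^+=\max\{a,0\}$. Lipschitz constants denoted by $L$ refer to $\|\cdot\|_\infty$. Define

$$f_\varepsilon(x)=(2\varepsilon)^{-n}\int_{N_\varepsilon(x)}f(x')\,dx',\qquad \partial_\delta f(x)=\operatorname{co}\bigcup_{x'\in N_\delta(x)}\partial f(x').$$

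The sequences $\{\varepsilon_i\}$ and $\{\gamma_i\}$ lie in $(0,1]$ and decrease to zero.

**Proposition 1** [1, Propositions 1 and 2]. If $f$ is locally Lipschitz, then $f_\varepsilon$ is continuously differentiable and $\nabla f_\varepsilon(x)\in\partial_{2\varepsilon}f(x)$. Moreover

$$[\nabla f_\varepsilon(x)]^l=\mathbb E\,\frac{f(x+\xi+\varepsilon e_l)-f(x+\xi-\varepsilon e_l)}{2\varepsilon}, \tag{2.1}$$

where $e_l$ is the $l$th basis vector and $\xi$ is uniform on $\{\xi\in N_\varepsilon(0):\xi^l=0\}$. □

Consequently, if $L$ is a Lipschitz constant on a set containing the cubes involved,

$$|f_\varepsilon(x)-f(x)|\le L\varepsilon,\qquad \|\nabla f_\varepsilon(x)-\nabla f_\varepsilon(x')\|\le\sqrt n\,L\|x-x'\|/\varepsilon. \tag{2.2}$$

Averaging can tilt a flat valley of $f$ by an amount of order $\varepsilon$, in a direction that depends on $\varepsilon$. This restricts the usable parameters.

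**Proposition 2.** If $\varepsilon_i/\gamma_i\not\to0$, there is a Lipschitz function with bounded sublevel sets for which no sequence satisfying (1.1) converges.

*Proof.* Choose $K$ and a subsequence $\eta_j=\varepsilon_{i_j}$ with $\gamma_{i_j}\le K\eta_j$, $\eta_1\le1/4$ and $\eta_{j+1}\le\eta_j/16$. Let $A$ be the Lipschitz function on $[0,\infty)$ with $A(0)=0$, slope $(-1)^j$ on $(2\eta_{j+1},2\eta_j)$, and slope zero beyond $2\eta_1$. Then

$$(-1)^jA(\tau)\ge\tau-4\eta_{j+1}\ge\tau-\eta_j/4\qquad(0\le\tau\le2\eta_j).$$

Write $s=x^1$, $y=x^2$ and $\beta(s)=\max\{-1,\min\{1,s/2\}\}$. The function

$$F(x)=(|s|-1)^++2|y|+\beta(s)A(|y|)+\sum_{l\ge3}|x^l|$$

is Lipschitz and has bounded sublevel sets. We claim that $\|\nabla F_{\eta_j}(x)\|\ge\eta_j/8$ whenever $(-1)^js\ge-1/2$.

If $|y|>\eta_j$, then $\partial F/\partial y$ has constant sign and modulus at least one almost everywhere on the averaging cube, and the claim holds.

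If $|y|\le\eta_j$, the mean of $(-1)^jA(|y'|)$ over the cube is at least $\eta_j/2-\eta_j/4$. The first and third terms of $F$ therefore both contribute nonnegatively to $(-1)^j\partial F_{\eta_j}/\partial s$. The third contributes at least $\eta_j/8$ if $|s|\le3/2$, and otherwise the first contributes one. This proves the claim.

For $f=9KF$, condition (1.1) now forces $(-1)^jx^1_{i_j}<-1/2$ for all $j$. □

## 3. UNCONSTRAINED OPTIMIZATION

Let $f$ be locally Lipschitz and attain its minimum. For now, suppose that $f_\varepsilon$ and $\nabla f_\varepsilon$ can be evaluated exactly. Put $d=n-1$. The algorithm has three ingredients.

*Descent runs.* A descent run with parameters $(\varepsilon,\gamma)$ is a finite sequence $z_0,z_1,\dots$ such that

$$\|z_{j+1}-z_j\|\le\varepsilon,\qquad f_\varepsilon(z_{j+1})\le f_\varepsilon(z_j)-\tfrac\gamma4\|z_{j+1}-z_j\|, \tag{3.1}$$

and whose last point satisfies $\|\nabla f_\varepsilon\|\le\gamma$.

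For example, while $\|\nabla f_\varepsilon\|>\gamma$, move along $-\nabla f_\varepsilon$ by the largest of the lengths $\varepsilon,\varepsilon/2,\dots$ that satisfies (3.1). This process terminates. Indeed, the path has finite length because $f_\varepsilon$ is bounded below. It is therefore bounded, and uniform continuity of $\nabla f_\varepsilon$ on bounded sets keeps the step lengths away from zero.

*Shells.* A shell is a triple $T=(c,a,b)$, where $0<a<b$ and the coordinates of $c$ are dyadic rationals. Its *outer cube* is $N_b(c)$ and its *middle cube* is $N_{(a+b)/2}(c)$. A shell $(c',a',b')$ is a *child* of $T$ if $N_{b'}(c')\subset N_b(c)$ and $b'\le b/2$. Fix an enumeration $T_1,T_2,\dots$ of all shells.

*Boundary search.* This procedure generates a sequence of evaluation points on $S=S_a(c)$. For use in Section 4 it involves a second locally Lipschitz function $\psi$; in this section $\psi=0$. In round $q=1,2,\dots$, each of the $2n$ faces of $S$ is treated as follows.

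(a) Divide the face into $2^{qd}$ equal cubical cells, and rank them by the value of $f+2^{q/2}\psi^+$ at their centres.

(b) For each $r=1,\dots,q$, take the $\lfloor2^{qd-r(d+1)}\rfloor$ cells of lowest value. Divide each into $2^{rd}$ equal cubical subcells, and evaluate at their centres.

Finally, let $G_k=2^{-k}\mathbb Z^n\cap N_k(0)$.

**Algorithm 1** (unconstrained problems)

*Data:* $\{\varepsilon_i\}$, $\{\gamma_i\}$, $\kappa>0$, and nondecreasing positive integers $k_i\to\infty$ with $k_i+|G_{k_i}|=o(\gamma_i^{-d})$.

*Step 0:* Set $i=1$. Give each shell $T_m$ the score $m$.

*Step 1:* For each $m\le k_i$, with $T_m=(c,a,b)$, continue the search on $S_a(c)$ until it has used $\lceil2^{-m-1}\kappa\gamma_i^{-d}\rceil$ points in all. Make a descent run with parameters $(\varepsilon_i,\gamma_i)$ from the best of these points.

*Step 2:* For $m\le k_i$, say that $T_m$ *succeeds* if its run stayed in the interior of its outer cube, and its middle cube contains a point $y\in G_{k_i}$ with

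$$f(y)\le\min_{G_{k_i}}f+1/k_i. \tag{3.2}$$

Otherwise add one to its score.

*Step 3:* Select the successful shell of least score, then its successful child of least score, and so on for as long as possible. Break ties by index. Let $x_i$ be the end point of the run of the last shell selected, or of $T_1$ if none succeeded.

*Step 4:* Increase $i$ by one and return to Step 1. □

No Lipschitz constant, and no bound on the location of a minimizer, is required.

**Theorem 1.** Let $f$ be locally Lipschitz and attain its minimum, and let $\varepsilon_i/\gamma_i\to0$. Then Algorithm 1 has the following properties.

(a) Every $x_i$ satisfies (1.1).

(b) The whole sequence $\{x_i\}$ converges to a minimizer of $f$.

(c) For all large $i$, stages $1,\dots,i$ together use at most $\kappa\gamma_i^{1-n}$ values of $f$ outside the descent runs. □

We need three preliminary results. The first improves the usual grid error by a factor tending to zero, at a rate that depends on the function. This is what allows $\kappa$ to be arbitrary.

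**Proposition 3.** Let $Z$ be the set of minimizers of $f$ on $S\cap\{\psi\le0\}$, and suppose $Z\ne\emptyset$. The least distance from $Z$ to one of the first $N$ search points is $o(N^{-1/d})$.

*Proof.* Round $q$ uses at most $2\cdot2^{qd}$ points per face, so rounds $1,\dots,q$ use at most $8n2^{qd}$ points. It suffices to show that round $q$ contains a point within $o(2^{-q})$ of $Z$. Fix a face $Q$ meeting $Z$, and let $\mu$ be the value of $f$ on $Z$.

Suppose $Z\cap Q$ has positive $d$-dimensional measure. Let $z$ be a Lebesgue density point of this set, and let $c_q$ be the centre of a cell containing $z$. Then $\operatorname{dist}(c_q,Z)=o(2^{-q})$. Otherwise, for infinitely many $q$, a ball about $c_q$ of radius comparable to $2^{-q}$ would miss $Z$. Since $\|c_q-z\|=O(2^{-q})$, this contradicts density one at $z$.

Suppose instead that $Z\cap Q$ has measure zero, and fix $z\in Z\cap Q$. For a suitable constant $C$, a cell containing $z$ has ranking value at most $\mu+C2^{-q/2}$. Since $f$ and $\psi$ are bounded and Lipschitz on $Q$, every cell with such a ranking value lies in

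$$\{x\in Q: f(x)\le\mu+C'2^{-q/2},\ \psi(x)\le C'2^{-q/2}\}$$

for another constant $C'$. These sets decrease to $Z\cap Q$, so the proportion of such cells tends to zero. For each fixed $r$ and all large $q$, all of them are therefore subdivided into $2^{rd}$ parts. This gives a search point within $2a2^{-q-r}$ of $z$ in the maximum norm. As $r$ is arbitrary, the result follows. □

Call a shell $(c,a,b)$ *valid* if its middle cube contains a minimizer of $f$ and

$$\min_{S_a(c)}f\le\min_{S_b(c)}f. \tag{3.3}$$

Call it *persistent* if it succeeds at all sufficiently large stages.

**Proposition 4.** Every neighbourhood of a minimizer $x^*$ contains the outer cube of a valid shell.

*Proof.* Choose a dyadic $c$ and a dyadic $b_0>r=\|x^*-c\|_\infty$ such that $N_{b_0}(c)$ lies in the neighbourhood. Put $\mu(b)=\min_{S_b(c)}f$.

If $\mu(b)=f(x^*)$ for every dyadic $b\in(r,b_0]$, any two such radii give a valid shell.

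Otherwise take a dyadic $b\in(r,b_0]$ with $\mu(b)>f(x^*)$. Choose a dyadic point $y\ne c$ so close to $x^*$ that $f(y)<\mu(b)$ and $a=\|y-c\|_\infty$ satisfies $2r-b\le a<b$. Then $(c,a,b)$ is valid. □

**Proposition 5.** Under the hypotheses of Theorem 1, every valid shell is persistent, and the middle cube of every persistent shell contains a minimizer.

*Proof.* Let $(c,a,b)$ be valid, and let $L$ be a Lipschitz constant on $N_{b+2}(c)$. By Proposition 3, the starting point of its run at stage $i$ satisfies

$$f(z_0)\le\min_{S_a(c)}f+o(\gamma_i).$$

Suppose $z_j$ is the first point of the run outside the interior of $N_b(c)$. The path up to $z_j$ has length at least $b-a$, and some $z'\in S_b(c)$ lies within $\varepsilon_i$ of $z_j$. By (2.2) and (3.1),

$$f(z')\le f(z_0)+3L\varepsilon_i-\gamma_i(b-a)/4. \tag{3.4}$$

Since $\varepsilon_i=o(\gamma_i)$, this contradicts (3.3) for large $i$. Hence the run eventually stays inside.

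For large $k$, the middle cube contains a point of $G_k$ within $2^{-k}$ of a minimizer in the maximum norm, and $L2^{-k}\le1/k$. Thus (3.2) also holds eventually, and the shell is persistent.

Conversely, consider a persistent shell. The points $y$ in (3.2) have an accumulation point $\bar y$ in its middle cube. We have $f(\bar y)\le f(z)$ for every dyadic $z$, so $\bar y$ is a minimizer. □

*Proof of Theorem 1.* Part (a) holds because $x_i$ ends a descent run.

For (c), note that the searches are continued from stage to stage and that the grids $G_k$ are nested. The total number of points is thus at most $\frac\kappa2\gamma_i^{-d}+k_i+|G_{k_i}|$.

For (b), observe that the score of a shell is eventually constant if the shell is persistent, and tends to infinity otherwise. Let $\mathcal C$ be a family of shells containing a persistent one. Let $T(\mathcal C)$ be its member of least limiting score, with ties broken by index. Only finitely many shells start with a score not exceeding this limit. Hence, for all large $i$, $T(\mathcal C)$ is the successful member of $\mathcal C$ preferred in Step 3.

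By Propositions 4 and 5, a persistent shell exists. Every persistent shell also has a persistent child, since its outer cube contains a minimizer in its interior. We may therefore define

$$T^{(1)}=T(\text{all shells}),\qquad T^{(l+1)}=T(\text{children of }T^{(l)}).$$

For each $l$ and all large $i$, the chain in Step 3 begins with $T^{(1)},\dots,T^{(l)}$. The outer cubes along the chain are nested, so $x_i$ then lies in the outer cube of $T^{(l)}$.

These cubes decrease to a single point $\hat x$, and so $x_i\to\hat x$. Each of them contains a minimizer, so $\hat x$ is a minimizer. □

## 4. CONSTRAINED OPTIMIZATION

Let $f$ and $g^1,\dots,g^m$ be locally Lipschitz, put $\psi=\max_jg^j$, and consider

$$\min\{f(x):x\in X\},\qquad X=\{x:\psi(x)\le0\}. \tag{4.1}$$

Let $h_\varepsilon(x)$ be the element of least norm in $\operatorname{co}\{\nabla f_\varepsilon(x),\nabla\psi_\varepsilon(x)\}$. The test used in [1, Algorithm 2] is implied by

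$$\psi_{\varepsilon_i}(x_i)\le\gamma_i,\qquad\|h_{\varepsilon_i}(x_i)\|\le\gamma_i. \tag{4.2}$$

**Algorithm 2** (constrained problems)

Use Algorithm 1, with this $\psi$ in the boundary search and with the following changes.

*Step 1:* Start the run at a search point of least $f$ among those with $\psi\le\gamma_i\min\{1,b-a\}/8$. Move along $-h_{\varepsilon_i}$, by the largest of the lengths $\varepsilon_i,\varepsilon_i/2,\dots$ for which both $f_{\varepsilon_i}$ and $\psi_{\varepsilon_i}$ satisfy (3.1). Stop when $\|h_{\varepsilon_i}\|\le\gamma_i$. Abandon the run if there is no starting point or if it leaves the interior of the outer cube.

*Step 2:* A shell succeeds if its run was not abandoned, the end point satisfies (4.2), and its middle cube contains $y\in G_{k_i}$ with

$$\psi(y)\le1/k_i,\qquad f(y)\le f(z)+1/k_i\quad\text{for all }z\in G_{k_i}\cap X. \tag{4.3}$$

*Step 3:* If no shell succeeds, put $x_i=0$. □

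Both gradients have inner product at least $\|h_\varepsilon\|^2$ with $h_\varepsilon$. The runs are therefore finite, by the argument following (3.1).

**Theorem 2.** Suppose that (4.1) has a solution, that $X$ is the closure of its interior, and that $\varepsilon_i/\gamma_i\to0$. Then the sequence generated by Algorithm 2 satisfies (4.2) for all large $i$ and converges to a solution of (4.1). The bound of Theorem 1(c) holds for evaluations of the pair $(f,\psi)$.

*Proof.* Put $\mu(b)=\min\{f(x):x\in S_b(c)\cap X\}$, with $\min\emptyset=\infty$. Call a shell valid if its middle cube contains a solution, $\mu(a)<\infty$ and $\mu(a)\le\mu(b)$. Feasible dyadic points are dense in $X$, so the proof of Proposition 4 applies with $y$ chosen feasible.

Fix a valid shell. By Proposition 3, for large $i$ some search point has $\psi\le o(\gamma_i)$ and $f\le\mu(a)+o(\gamma_i)$. A starting point $z_0$ therefore exists, and $f(z_0)\le\mu(a)+o(\gamma_i)$.

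If the run left the interior of the outer cube, (3.4) would hold for both $f$ and $\psi$ at the same $z'\in S_b(c)$. For large $i$ this gives $\psi(z')<0$ and $f(z')<\mu(a)\le\mu(b)$, which is impossible. So the run stops inside, at a point where $\psi_{\varepsilon_i}\le\psi(z_0)+L\varepsilon_i\le\gamma_i$. Grid points near a solution satisfy (4.3) for large $i$. Hence the shell is persistent.

Conversely, for a persistent shell, an accumulation point of the points $y$ in (4.3) is feasible and is no worse than any feasible dyadic point. It is thus a solution. This establishes the analogue of Proposition 5, and the proof of Theorem 1(b), (c) now applies. For large $i$ the point $x_i$ comes from a successful shell, so it satisfies (4.2). □

## 5. IMPLEMENTABLE ALGORITHMS

Only the descent runs of Algorithm 1 involve integrals. We replace these by sample means of the quotients in (2.1), the estimator considered in [1, 3]. At stage $i$ write $\varepsilon,\gamma,k$ for $\varepsilon_i,\gamma_i,k_i$, and put

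$$\lambda=\varepsilon\gamma/k,\qquad J=\lceil k^2/(\varepsilon\gamma^2)\rceil,\qquad B=\lceil k\gamma^{-2}\log((i+1)kJ)\rceil.$$

**Algorithm 3** (unconstrained problems, function values only)

Use Algorithm 1, with each descent run performed as follows.

*Step (a):* At the current point $z$, form $g$ by averaging $B$ fresh samples of each quotient in (2.1).

*Step (b):* If $\|g\|\le3\gamma/4$, stop. Otherwise replace $z$ by $z-\lambda g/\|g\|$.

*Step (c):* If $z$ has left the interior of the outer cube, or $J$ steps have been made, end the run and declare the shell unsuccessful. Otherwise return to Step (a). □

**Theorem 3.** Under the hypotheses of Theorem 1, with probability one the sequence generated by Algorithm 3 satisfies (1.1) for all large $i$ and converges to a minimizer. Theorem 1(c) remains true, and the runs of stage $i$ use at most

$$2nkJB=O\big(nk^4\varepsilon^{-1}\gamma^{-4}\log((i+1)k/(\varepsilon\gamma))\big) \tag{5.1}$$

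values of $f$.

*Proof.* The counts are immediate. Fix a positive integer $R$ and a Lipschitz constant $L>0$ on $N_{R+2}(0)$. For $z\in N_R(0)$ the quotients lie in $[-L,L]$. By Hoeffding's inequality, conditionally on the past,

$$\mathbb P\{\|g-\nabla f_\varepsilon(z)\|>\gamma/4\}\le2n\exp\big(-B\gamma^2/(32nL^2)\big).$$

Stage $i$ forms at most $kJ$ estimates. Once $k\ge64nL^2$, the probability that one formed in $N_R(0)$ has error above $\gamma/4$ is at most $2n/(i+1)^2$. By the Borel–Cantelli lemma, almost surely, for every $R$ this happens at only finitely many stages. We argue on that event.

Fix a valid shell and let $i$ be large. At each step of its run, $\langle\nabla f_\varepsilon(z),g/\|g\|\rangle>\gamma/2$. By (2.2), the gradient changes along the step by at most $\sqrt nL\gamma/k\le\gamma/4$. Thus (3.1) holds, and by (3.4) the run stays inside the outer cube.

Making $J$ steps would lower $f_\varepsilon$ by at least $J\lambda\gamma/4\ge k/4$, which is impossible in a fixed cube for large $k$. So the run stops in Step (b), and the shell is persistent. The second part of Proposition 5 is unaffected, and convergence follows as in Theorem 1.

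Finally, $\{x_i\}$ is bounded, and for large $i$ the point $x_i$ is one at which Step (b) stopped. Hence $\|\nabla f_\varepsilon(x_i)\|\le3\gamma/4+\gamma/4$. □

The exponents in (5.1) do not depend on $n$. We show next that the remaining term, $\kappa\gamma_i^{1-n}$, cannot be reduced.

## 6. A LOWER BOUND

A *method* queries points adaptively, possibly at random, and outputs $x_1,x_2,\dots$. The answer to a query may be any information determined by $f$ on arbitrarily small neighbourhoods of the point, such as $f(x)$ and $\partial f(x)$. The rules involved are assumed measurable.

**Theorem 4.** Let $n\ge2$, let $\delta_i,\gamma_i$ be positive and tend to zero, and let $N_i$ be positive integers with $\liminf N_i\gamma_i^{n-1}=0$. For every method there is a function $f\ge0$, 1-Lipschitz in the Euclidean norm, with bounded sublevel sets and $f(0)\le1$, for which the following statements hold together with probability zero.

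(a) For all large $i$, the point $x_i$ is output after at most $N_i$ queries in all.

(b) For all large $i$, $\operatorname{dist}(0,\partial_{\delta_i}f(x_i))\le\gamma_i$.

(c) The sequence $\{x_i\}$ converges. □

The function is built from nested flat valleys $C_0\supset C_1\supset\cdots$. At level $j$ we tilt the floor of $C_{j-1}$ towards one end, alternating the end with $j$. We then cut into that floor a much narrower valley $C_j$ along a random curve. A method that has not found $C_j$ must output a point near the low end.

Write $x=(s,y)\in\mathbb R\times\mathbb R^d$. For $j\ge1$ we shall choose $C^1$ curves $p_j:\mathbb R\to\mathbb R^d$ and numbers $c_j,w_j,\sigma_j$ with

$$p_j(0)=0,\quad\|p_j'\|\le\tfrac18,\quad0<c_j\le1,\quad0<w_j\le\sigma_j<2^{-j-2}. \tag{6.1}$$

Put $c_0=1/2$, $w_0=1$, $\ell_j=1+2^{-j}$ and $z_1=y$. Define the following functions of $x$, together with the sets $C_j$:

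$$t_j=1-(-1)^js,\qquad z_{j+1}=\frac{z_j-p_j(t_j)}{w_j},\qquad\rho_j=\|(t_j,z_j)\|\qquad(j\ge1),$$

$$E_j=\max\{w_j(\|z_{j+1}\|-1),\ |s|-\ell_j\},\qquad C_j=\{E_j\le0\}\qquad(j\ge0),$$

$$v_j=c_j\min\{\rho_j,4\},\qquad u_j=\min\{\sigma_jv_j,\ c_jE_j^+\},\qquad F_j=c_0E_0^++\sum_{l=1}^ju_l.$$

The map $\Phi_j:x\mapsto(t_j,z_j)$ is a Lipschitz $C^1$ diffeomorphism of $\mathbb R^n$, determined by the levels before $j$. In these coordinates $E_{j-1}$ is convex, and both $E_{j-1}$ and $E_j$ are negative at the origin. Furthermore,

$$\rho_j<4\ \text{ on }C_{j-1},\qquad E_j>4\sigma_j\ \text{ outside }\operatorname{int}C_{j-1}. \tag{6.2}$$

The first inequality holds because $|t_j|\le3$ and $\|z_j\|\le1$ on $C_{j-1}$. For the second, if $|s|\ge\ell_{j-1}$ then $E_j\ge2^{-j}$. Otherwise $|t_j|\le3$ and $\|z_j\|\ge1$, so $E_j\ge1-3/8-w_j>1/2$.

It follows that $C_j\subset\operatorname{int}C_{j-1}$ and that $F_j=0$ on $C_j$. Since $v_j>0$ on the boundary of $C_j$,

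$$F_j=c_jE_j^+\quad\text{in a neighbourhood of }C_j. \tag{6.3}$$

Let $(H_j)$ be the statement that $0\notin\partial F_j(x)$ for all $x\notin C_j$. Convexity gives $(H_0)$. Define the compact set

$$K_j=\big(\{\rho_j\le4\}\setminus\operatorname{int}C_{j-1}\big)\cup\{\|x\|\le j,\ t_j\ge1/2\},$$

on which $\rho_j>0$.

**Proposition 6.** Suppose $(H_{j-1})$ holds. There is $\alpha>0$, depending only on the earlier levels and on $c_j$, such that

$$\operatorname{dist}\big(0,\partial_\alpha(F_{j-1}+\sigma v_j)(x)\big)\ge\alpha\sigma\qquad(x\in K_j,\ 0<\sigma\le\alpha). \tag{6.4}$$

If (6.1) holds and $\sigma_j\le\alpha$, then $(H_j)$ holds.

*Proof.* For each $x\in K_j$ we find a neighbourhood of $x$, a unit vector $h$ and a number $\alpha_x>0$ with the following property. For $0<\sigma\le\alpha_x$, every generalized gradient $g$ of $F_{j-1}+\sigma v_j$ in that neighbourhood satisfies $\langle g,h\rangle\ge\alpha_x\sigma$. A finite subcover of $K_j$ and its Lebesgue number then give (6.4).

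If $x\notin C_{j-1}$, choose $h$ strictly separating $\partial F_{j-1}(x)$ from zero. The property follows from upper semicontinuity of $\partial F_{j-1}$, the sum rule and the Lipschitz continuity of $v_j$.

If $x\in C_{j-1}$, take $h$ in the direction of $D\Phi_j(x)^{-1}\Phi_j(x)$. Since $0<\rho_j<4$, the function $v_j$ is $C^1$ near $x$, and $\langle\nabla v_j,h\rangle$ is bounded below there by a positive constant. It remains to see that $\langle g,h\rangle\ge0$ for all generalized gradients $g$ of $F_{j-1}$ near $x$.

At an interior point of $C_{j-1}$ this is trivial. At a boundary point, $E_{j-1}$ vanishes. Since $E_{j-1}\circ\Phi_j^{-1}$ is convex and negative at the origin, $\langle g,h\rangle>0$ for all $g\in\partial E_{j-1}(x)$. The same holds nearby, by upper semicontinuity. By (6.3), $\partial F_{j-1}\subset[0,c_{j-1}]\,\partial E_{j-1}$ near $x$. This proves (6.4).

We turn to $(H_j)$. Near a point outside $\operatorname{int}C_{j-1}$, (6.2) gives $F_j=F_{j-1}+\sigma_jv_j$. Such a point is not stationary, by (6.4) if $\rho_j\le4$ and by $(H_{j-1})$ if $\rho_j>4$.

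Now take a point of $\operatorname{int}C_{j-1}\setminus C_j$, and drop the index $j$. Near this point, in the coordinates $(t,z)$,

$$F=c\min\big\{\sigma\rho,\ \max\{\|z-p(t)\|-w,\ |t-1|-\ell\}\big\},$$

and both $\rho$ and the inner maximum are positive. Differentiate along $V=(t,\ z-p(t)+tp'(t))$.

- The derivative of $\rho$ is at least $(\rho^2-\|z\||t|/4)/\rho>0$.
- If the first term of the maximum is active, its derivative is $\|z-p(t)\|>0$.
- If the second is active, then $t<0$ or $t>2$, and its derivative is $|t|>0$.

The generalized gradient lies in the convex hull of the gradients of the active terms. It therefore does not contain zero. □

We now choose the parameters inductively. The curves will be independent and random, each with finitely many possible values. All the numbers will be non-random.

Suppose the levels before $j$ have been chosen. Take $\Lambda\ge1$ such that $\|\Phi_j(x)-\Phi_j(x')\|\le\Lambda\|x-x'\|_\infty$ for all of their finitely many outcomes, and set $c_j=2^{-j-2}/\Lambda$. Take one $\alpha$ that serves in Proposition 6 for all these outcomes. Put $A=(216\sqrt d)^d$.

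Choose $i=i_j>i_{j-1}$, where $i_0=0$, so that $\sigma_j=2\gamma_i/\alpha$ satisfies

$$\sigma_j<\min\{\alpha,2^{-j-2}\},\qquad\delta_i\le\min\{\alpha,1/(4\Lambda)\},$$

$$N_iA(6\sigma_j)^d+A(10\sigma_j+6\Lambda\delta_i)^d\le2^{-j}. \tag{6.5}$$

This is possible because $\liminf N_i\gamma_i^d=0$. Put

$$M=N_i+1,\qquad\tau_m=2^{m-M-1}\quad(0\le m\le M),\qquad w_j=\sigma_j\tau_0/4.$$

Let $\theta_0=0$, and let $\theta_1,\dots,\theta_M$ be independent and uniform on $\{\theta\in\sigma_j\mathbb Z^d:\|\theta\|\le1/72\}$. Fix a $C^1$ function $\chi$ with $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[2,\infty)$ and $0\le\chi'\le2$. Define

$$p_j(t)=t\sum_{m=1}^M\chi(t/\tau_{m-1})(\theta_m-\theta_{m-1}).$$

On $[\tau_{m-1},\tau_m]$ the vector $p_j(t)/t$ is a convex combination of $\theta_{m-1}$ and $\theta_m$. For $t\ge\tau_M=1/2$ it equals $\theta_M$. Also $\|p_j'\|\le(1+2\cdot2\cdot2)/72=1/8$. Thus (6.1) and $(H_j)$ hold, and the induction continues.

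In the coordinates $\Phi_j$ the function $u_j/c_j$ is 2-Lipschitz. Hence $u_j$ is $2^{-j-1}$-Lipschitz, and $0\le u_j\le2^{-j}$. It follows that $f=\lim F_j$ is nonnegative and 1-Lipschitz, has bounded sublevel sets, and satisfies $f(0)\le1$.

**Proposition 7.** Fix $j$. Put $D=\|z_j-p_j(t_j)\|$ and $U=\{x:D\le\sigma_j\rho_j+4w_j\}$.

(a) Outside the closed set $U$, $f$ equals $\tilde f=F_{j-1}+\sigma_jv_j+\sum_{l>j}4c_l\sigma_l$, which does not depend on $p_j$.

(b) On $\{t_j<\tau_k\}$, $f$ depends on $p_j$ only through $\theta_1,\dots,\theta_k$.

(c) At points of $U$ with $t_j\ge\tau_0$, we have $D\le3\sigma_jt_j$.

(d) Let $1\le k\le M$, and condition on $\theta_1,\dots,\theta_{k-1}$ and on all the other curves. For a fixed point with $t_j\ge\tau_k$ and for $r\ge\sigma_j$, the probability that $D\le rt_j$ is at most $A(2r)^d$.

*Proof.* (a) Outside $U$ we have $E_j>\sigma_j\rho_j$, so $u_j=\sigma_jv_j$. We also have $\|z_{j+1}\|>4$.

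Suppose that $\rho_l\le4$ for some $l>j$. Then $|s|\le5$, so $\|p_m(t_m)\|\le3/4$ for every $m$. Starting from $\|z_l\|\le4$, the relation $z_m=w_mz_{m+1}+p_m(t_m)$ gives $\|z_m\|\le4$ for all $m\le l$, a contradiction. Hence $\rho_l>4$ for all $l>j$, and (6.2) gives $u_l=4c_l\sigma_l$.

(b) The value $f(x)$ involves $p_j$ only through $p_j(t_j(x))$. For $t\le\tau_k$, the terms with $m>k$ in $p_j(t)$ vanish.

(c) Here $\rho_j\le9t_j/8+D$ and $4w_j\le\sigma_jt_j$. Thus $(1-\sigma_j)D\le17\sigma_jt_j/8$, and $\sigma_j<1/8$.

(d) A ball of radius $r'\ge\sigma_j$ contains at most $(3r'/\sigma_j)^d$ lattice points, while $\theta_m$ has at least $(72\sqrt d\,\sigma_j)^{-d}$ possible values. So $\theta_m$ falls in such a ball with probability at most $A(r')^d$.

For $t\ge\tau_k$, some $\theta_m$ with $m\ge k$ has weight at least $1/2$ in $p_j(t)/t$. Given the remaining variables, the event $D\le rt_j$ confines this $\theta_m$ to a ball of radius $2r$. □

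*Proof of Theorem 4.* Apply the method to the random function $f$. Fix $j$ and put $i=i_j$. Let $\mathcal B_j$ be the event that $x_i$ is output after at most $N_i$ queries and satisfies

$$\|x_i\|\le j,\qquad t_j(x_i)\ge1/2,\qquad\operatorname{dist}(0,\partial_{\delta_i}f(x_i))\le\gamma_i.$$

On $\mathcal B_j$, the cube $N_{\delta_i}(x_i)$ meets $U$. Otherwise Proposition 7(a) and (6.4) would make the last distance at least $\alpha\sigma_j=2\gamma_i$. A point $x'$ of the intersection has $\tau_0\le1/4\le t_j(x')\le\frac32t_j(x_i)$. By Proposition 7(c),

$$D(x_i)\le D(x')+\tfrac98\Lambda\delta_i\le(5\sigma_j+3\Lambda\delta_i)\,t_j(x_i). \tag{6.6}$$

Condition on the internal randomness of the method and on all curves other than $p_j$. Consider an auxiliary run of at most $N_i$ queries. Its $k$th query is answered according to $f$ if $t_j<\tau_k$ at the queried point, and according to $\tilde f$ otherwise. If the method is undefined on these answers, the run ends.

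By Proposition 7(b) and induction, the $k$th auxiliary query depends only on $\theta_1,\dots,\theta_{k-1}$. The auxiliary output $x_i$, if there is one, depends only on $\theta_1,\dots,\theta_{M-1}$.

By Proposition 7(a), the true and auxiliary runs agree unless, for some $k$, the $k$th auxiliary query lies in $U\cap\{t_j\ge\tau_k\}$. By parts (c) and (d), this has probability at most $N_iA(6\sigma_j)^d$. By part (d) with $k=M$, the auxiliary output satisfies both $t_j\ge1/2$ and the bound on $D(x_i)$ in (6.6) with probability at most $A(10\sigma_j+6\Lambda\delta_i)^d$. Hence (6.5) gives $\mathbb P(\mathcal B_j)\le2^{-j}$.

Almost surely, then, only finitely many $\mathcal B_j$ occur. If statements (a), (b) and (c) of the theorem all held, $\{x_i\}$ would be bounded, and so $t_j(x_{i_j})<1/2$ for all large $j$. This says that $(-1)^jx^1_{i_j}>1/2$, contradicting (c).

The three statements therefore hold together with probability zero. By Fubini's theorem, the same is true for some fixed $f$ in the family. □

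When the descent runs are cheap compared with $\gamma_i^{1-n}$, the upper and lower bounds match exactly.

**Corollary.** Let $n\ge7$, $\gamma_i=2^{-i}$ and $\varepsilon_i=\gamma_i/i$, and let $N_i$ be positive integers. The following are equivalent.

(i) There is a method such that, for every locally Lipschitz $f$ attaining its minimum, almost surely $\{x_i\}$ converges and, for all large $i$, the point $x_i$ satisfies (1.1) and is output within $N_i$ queries.

(ii) $\liminf N_i\gamma_i^{n-1}>0$.

*Proof.* By Proposition 1, condition (1.1) implies statement (b) of Theorem 4 with $\delta_i=2\varepsilon_i$. So (i) implies (ii).

Conversely, use Algorithm 3 with $k_i\le i$ and with $\kappa$ smaller than the lower limit in (ii). By (5.1), the runs through stage $i$ cost $O(i^6\gamma_i^{-5})=o(\gamma_i^{1-n})$. Theorem 3 then gives (i). □

## 7. CONCLUSION

For $n\ge2$ and $\varepsilon_i/\gamma_i\to0$, adaptive smoothing can be made to converge as a whole sequence for every locally Lipschitz function that attains its minimum. The same holds for solvable constrained problems whose feasible set is the closure of its interior. In the unconstrained case, neither the condition on the parameters nor the order $\gamma_i^{1-n}$ of the additional work can be improved.

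Theorem 4 also applies to methods that do no smoothing. Take $n\ge6$ and $\delta_i=\gamma_i=2^{-i}$. Any method that almost surely eventually meets these tolerances at the rate $O(\delta_i^{-1}\gamma_i^{-3})$, up to logarithmic factors, has a divergent output sequence on some Lipschitz function with bounded sublevel sets.

## REFERENCES

1. Mayne, D.Q. and Polak, E., "Non-differentiable optimization via adaptive smoothing", Memorandum UCB/ERL M82/87, University of California, Berkeley, 1982.
2. Clarke, F.H., *Optimization and Nonsmooth Analysis*, Wiley, 1983.
3. Gupal, A.M., "A method for the minimization of almost-differentiable functions", Cybernetics, Vol. 13, 1977.
4. Ermoliev, Y.M., Norkin, V.I. and Wets, R.J-B., "The minimization of semicontinuous functions: mollifier subgradients", SIAM J. Control Optim., Vol. 33, pp. 149–167, 1995.
5. Zhang, J., Lin, H., Jegelka, S., Sra, S. and Jadbabaie, A., "Complexity of finding stationary points of nonconvex nonsmooth functions", ICML, 2020.
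6. Kornowski, G. and Shamir, O., "An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization", J. Mach. Learn. Res., Vol. 25, 2024.
7. Xia, Y. and Yuan, X.-T., "On global joint lower bounds in zeroth-order nonconvex optimization", arXiv:2610.19652, 2026.
8. Kornowski, G., "The exponential price of determinism in nonsmooth nonconvex optimization", arXiv:2609.23837, 2026.
9. Ding, Y. and Yuan, Y.-x., "Exponential deterministic query complexity of Goldstein stationarity", arXiv:2609.38082, 2026.
10. Greenstein, D. and Hallak, N., "Achieving directional-stationarity from a single random direction step", arXiv:2605.22045, 2026.
11. Audet, C., Bouchet, P.-Y. and Bourdin, L., "Convergence towards a local minimum by direct search methods with a covering step", Optimization Letters, 2025.
12. Absil, P.-A., Mahony, R. and Andrews, B., "Convergence of the iterates of descent methods for analytic cost functions", SIAM J. Optim., Vol. 16, 2005.
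13. Attouch, H., Bolte, J. and Svaiter, B.F., "Convergence of descent methods for semi-algebraic and tame problems", Math. Programming, Vol. 137, 2013.
14. Daniilidis, A. and Drusvyatskiy, D., "Pathological subgradient dynamics", SIAM J. Optim., Vol. 30, 2020.
15. Vavasis, S.A., "Black-box complexity of local minimization", SIAM J. Optim., Vol. 3, 1993.
16. Bubeck, S. and Mikulincer, D., "How to trap a gradient flow", COLT, 2020.
17. Munos, R., "Optimistic optimization of a deterministic function without the knowledge of its smoothness", NIPS, 2011.
18. Gold, E.M., "Language identification in the limit", Information and Control, Vol. 10, 1967.
19. Aldous, D., "Minimization algorithms and random walk on the d-cube", Ann. Probab., Vol. 11, 1983.
20. Kornowski, G. and Shamir, O., "Oracle complexity in nonsmooth nonconvex optimization", J. Mach. Learn. Res., Vol. 23, 2022.
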